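# EFFICIENT ESTIMATION OF CONDITIONAL QUANTILE FUNCTIONS IN LOCATION-SCALE MODELS WITH SERIAL DEPENDENCE OF UNKNOWN FORM

Claude

*Autonomous unpublished manuscript*

We estimate the conditional quantile process, at a fixed covariate value, in a nonparametric location-scale model with stationary ergodic errors of unknown law. The scalar covariate is geometrically mixing and independent of the error process. The errors need no moments and no dynamic model. We require a smooth marginal density over the quantile range and an empirical distribution function that converges slightly faster than $n^{-2/5}$. The estimator has a Gaussian limit governed by the Fisher information of an error given its entire past and future. For a given kernel and a bandwidth of order $n^{-1/5}$, this limit is locally asymptotically minimax for the kernel-smoothed quantile, even if the law of the errors is known. At a common bandwidth its variance never exceeds that of Fang, Li, and Yan (2021). When the marginal density is positive with finite Fisher information, every departure from independence improves on the efficiency bound for independent errors.

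## 1. INTRODUCTION

A location-scale model describes all conditional quantiles through two functions and one error distribution. If

$$Y_t=m(X_t)+\sigma(X_t)\epsilon_t,\qquad t=1,\dots,n,\tag{1}$$

and the errors are independent of the covariates, the conditional $\tau$th quantile is $q_\tau(x)=m(x)+\sigma(x)Q(\tau)$, where $Q$ is the quantile function of $\epsilon_t$. Fang, Li, and Yan (2021), hereafter FLY, estimate $m$ and $\sigma$ from conditional moments and $Q$ from residuals. Their Theorem 3.1 gives a Gaussian limit for the resulting process in $\tau$, assuming i.i.d. data and more than four error moments. They leave heavy tails, efficiency gains, and time series data for future work.

Two lines of research reduce the variance of kernel estimators. The first adapts to the shape of the error density. Linton and Xiao (2007) do so for a regression function, and Jin, Su, and Xiao (2015) for location and scale functions. Zhao and Xiao (2014) combine quantile regressions. Young, Shah, and Samworth (2026) attain the local likelihood variance for i.i.d. data without assuming symmetry or independence of errors and covariates. The second line exploits a model for the error dynamics. Xiao, Linton, Carroll, and Mammen (2003) and Linton and Mammen (2008) use linear filters, Su and Ullah (2006) use a nonparametric autoregression of finite order, and Linton and Xiao (2019) use dynamic heteroskedasticity. To our knowledge, this literature does not determine how much can be gained from a general error process, or whether the full gain is available without a model for it.

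This paper answers both questions for (1). Let $\boldsymbol\epsilon_t=(\epsilon_{t+j})_{j\in\mathbf Z}$, and let $\partial_0$ denote differentiation in the coordinate $j=0$. The central quantity is

$$V(\tau)=\inf\Big\{\operatorname{Var}\psi(\boldsymbol\epsilon_0):\ E[\partial_0\psi(\boldsymbol\epsilon_0)]=1,\ \ E[\epsilon_0\,\partial_0\psi(\boldsymbol\epsilon_0)]=Q(\tau)\Big\},\tag{2}$$

where $\psi$ ranges over bounded smooth functions of finitely many leads and lags. Leads and lags help because, when $X_t$ is close to $x$, the neighboring covariates usually are not. The neighboring errors can then be estimated from the rest of the sample and used to remove noise from $Y_t$.

We construct one estimator whose asymptotic variance is $V(\tau)$ times the usual kernel factor, for every error process covered by our assumptions. We also prove local asymptotic normality with no condition on the error dynamics beyond stationarity and ergodicity. This yields a matching lower bound.

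The variances of the FLY and check-function estimators correspond to particular functions of $\epsilon_0$ in (2). The efficiency bound for independent errors corresponds to the best such function. The gain from leads and lags can be large. For Gaussian AR(1) errors with coefficient $0.9$, our variance is about 10% of the FLY variance at the median and 14% at $\tau=0.9$.

The construction draws on several earlier ideas. Formula (2) extends the variational form of Fisher information in Huber (1964), which is closely related to score matching (Hyvärinen, 2005). Adaptation through a growing list of moment conditions follows Newey (1988). Centering a local score by a wider average is also used by Young et al. (2026). That a random design shields a smoother from most of the dependence in the errors is known from Hall and Hart (1990) and Yang (2001).

Our setting has restrictions that some of these papers avoid. The covariate is scalar and geometrically mixing. It is independent of the whole error process, which excludes lagged outcomes as regressors. The results are first-order and hold for each fixed error law.

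Section 2 defines the estimator and Section 3 gives its limit theory. Section 4 contains the lower bounds, Section 5 treats confidence bands, and Section 6 concludes. All proofs are in the Appendix.

## 2. METHODOLOGY

Let $X_t\in[0,1]$, and fix $x\in(0,1)$ and $\mathcal T=[\underline\tau,\bar\tau]$ with $0<\underline\tau<\bar\tau<1$. Since moments may not exist, we normalize by $Q(\underline\tau)=0$ and $Q(\bar\tau)=1$. Write

$$\theta=(m,\sigma)^\top,\qquad a(e)=(1,e)^\top,\qquad a_\tau=a(Q(\tau)),$$

so that $q_\tau=a_\tau^\top\theta$.

Put $\omega(e)=(2/\pi)\arctan e$. Enumerate the nonconstant monomials in the variables $\omega(e_j)$, $j\in\mathbf Z$, as $\phi_1,\phi_2,\dots$. Choose the order so that $\phi_1=\omega(e_0)$, $\phi_2=\omega(e_0)^2$, and $\phi_i$ has degree at most $i$ and involves only $|j|\le i$. For an integer $J\ge2$, let $\Phi=(\phi_1,\dots,\phi_J)^\top$.

Unless stated otherwise, sums over $t$ run over $J<t\le n-J$, and $\mathbb E_n$ is the corresponding average. For a kernel $K$, a point $z$, and a bandwidth $b$, the local linear weights are

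$$w_t(z;b)=\frac{K(u_t)\,\alpha^\top a(u_t)}{(n-2J)b},\qquad u_t=\frac{X_t-z}{b},\qquad \alpha=\big\{b^{-1}\mathbb E_n[K(u_t)a(u_t)a(u_t)^\top]\big\}^{-1}\binom10.$$

**Step 1.** Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal cells $I_l$ with midpoints $z_l$. With a pilot bandwidth $b$, compute

$$\tilde q_\tau(z_l)=\inf\Big\{y:\sum_tw_t(z_l;b)\mathbf 1(Y_t\le y)\ge\tau\Big\},\qquad\tau\in\{\underline\tau,\bar\tau\}.$$

On $I_l$, set $\tilde m=\tilde q_{\underline\tau}(z_l)$ and $\tilde\sigma=\tilde q_{\bar\tau}(z_l)-\tilde q_{\underline\tau}(z_l)$, and write $\tilde\theta=(\tilde m,\tilde\sigma)^\top$. Form the residuals $\hat\epsilon_t=\{Y_t-\tilde m(X_t)\}/\tilde\sigma(X_t)$ for $1\le t\le n$. Let $\hat Q$ be the quantile function of $e\mapsto\mathbb E_n\mathbf 1(\hat\epsilon_t\le e)$.

**Step 2.** Let $\hat\Phi_t=\Phi(\hat{\boldsymbol\epsilon}_t)$, let $\hat C$ be its covariance matrix under $\mathbb E_n$, and let $\hat D=\mathbb E_n[\partial_0\Phi(\hat{\boldsymbol\epsilon}_t)a(\hat\epsilon_t)^\top]$. Define

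$$\hat W=(\hat C+J^{-1}\mathrm{Id})^{-1},\qquad\hat\Sigma=(\hat D^\top\hat W\hat D)^{-1},\qquad\hat A=\hat\Sigma\hat D^\top\hat W.\tag{3}$$

**Step 3.** With a bandwidth $h$ and $w_t=w_t(x;h)$, compute

$$\hat\theta=\binom{\hat m}{\hat\sigma}=\sum_tw_t\Big\{\tilde\theta(X_t)+\tilde\sigma(x)\hat A\big(\hat\Phi_t-\mathbb E_n\hat\Phi_t\big)\Big\},\qquad\hat q_\tau(x)=\hat m+\max(\hat\sigma,0)\,\hat Q(\tau).\tag{4}$$

The estimator may be defined arbitrarily if an inverse fails to exist or $\tilde\sigma$ is not positive. The probability of this event tends to zero.

**Remark 2.1.** Like the FLY estimator, $\hat q_\tau(x)$ is nondecreasing in $\tau$ and requires no numerical optimization. It also requires no sample splitting and no density estimate.

## 3. ASYMPTOTIC THEORY

Our conditions are as follows.

**Assumption 3.1.** (i) The processes $\{X_t\}$ and $\{\epsilon_t\}$ are strictly stationary and mutually independent. (ii) The $\beta$-mixing coefficients $\beta(j)$ of $\{X_t\}$ decay geometrically. (iii) $X_0$ has a density $p$ on $[0,1]$ that is bounded, bounded away from zero, and continuous at $x$. (iv) The pairs $(X_0,X_j)$, $j\ne0$, have densities bounded uniformly in $j$.

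**Assumption 3.2.** (i) $\{\epsilon_t\}$ is ergodic. (ii) Its marginal distribution function $F$ is continuous and has a positive Lipschitz density $f$ on an open interval containing $[Q(\underline\tau),Q(\bar\tau)]$. (iii) The empirical distribution function $F_n$ of $\epsilon_1,\dots,\epsilon_n$ satisfies $\|F_n-F\|_\infty=O_p(n^{-2/5}/\log n)$.

**Assumption 3.3.** For some $L<\infty$, $\theta$ belongs to the class $\Theta(L)$ on which $|m|,\sigma,1/\sigma,|\dot m|,|\dot\sigma|\le L$ and $\dot m,\dot\sigma$ are $L$-Lipschitz. Dots denote derivatives in the covariate.

**Assumption 3.4.** (i) $K$ is a bounded symmetric density vanishing outside $[-1,1]$. (ii) $h=c_hn^{-\gamma}$ with $c_h>0$ and $\gamma\in[1/5,1/3]$, and $b=h/\log n$. (iii) $J\to\infty$ and $J=O(\log\log n)$.

Assumption 3.2(iii) says that the marginal law of the errors, if they were observed, could be estimated slightly faster than a regression function. It holds for i.i.d. errors and for strongly mixing errors with coefficients $O(j^{-d})$, $d>4/5$ (Rio, 2017, Proposition 7.1). It also holds for long-memory Gaussian errors with autocorrelations asymptotic to a multiple of $j^{-d}$, $4/5<d<1$ (Dehling and Taqqu, 1989). No rate is imposed on any joint empirical distribution. The estimator does not use $L$.

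Let $\mathcal C$ be the space of bounded $C^1$ functions $\psi$ of finitely many coordinates $e_j$ for which $(1+|e_0|)\partial_0\psi$ is bounded. Put $D(\psi)=E[\partial_0\psi(\boldsymbol\epsilon_0)a(\epsilon_0)]$. By Lemma A.1, there is a positive semidefinite $2\times2$ matrix $\Sigma$ such that

$$v^\top\Sigma v=\inf\{\operatorname{Var}\psi(\boldsymbol\epsilon_0):\psi\in\mathcal C,\ D(\psi)=v\},\qquad v\in\mathbf R^2.\tag{5}$$

Thus $V(\tau)=a_\tau^\top\Sigma a_\tau$. If the law of $\epsilon_0$ given $\{\epsilon_j:j\ne0\}$ has a square-integrable location-scale score $S$, then $\Sigma=(E[SS^\top])^{-1}$. Definition (5) also covers infinite information, in which case $\Sigma$ is singular.

Write $\nu_0=\int K^2$, $\mu_2=\int u^2K(u)du$, and $q_{\tau,h}(x)=\int K(u)q_\tau(x+hu)du$.

**THEOREM 3.1.** *Let Assumptions 3.1–3.4 hold. There are random vectors $Z_n\xrightarrow{d}N(0,\Sigma)$, depending only on the covariates and errors, such that for every $L$ and $\eta>0$,*

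$$\sup_{\theta\in\Theta(L)}P_\theta\Big(\sup_{\tau\in\mathcal T}\Big|\sqrt{nh}\{\hat q_\tau(x)-q_{\tau,h}(x)\}-\sigma(x)\sqrt{\nu_0/p(x)}\;a_\tau^\top Z_n\Big|>\eta\Big)\to0.$$

*Moreover, $\hat\Sigma\xrightarrow{p}\Sigma$ uniformly over $\Theta(L)$. In particular, if $m$ and $\sigma$ are twice continuously differentiable near $x$, then*

$$\sqrt{nh}\Big\{\hat q_\tau(x)-q_\tau(x)-\tfrac12h^2\mu_2\ddot q_\tau(x)\Big\}\xrightarrow{d}\mathbb G(\tau)\quad\text{in }\ell^\infty(\mathcal T),$$

*where $\mathbb G$ is centered Gaussian with*

$$\operatorname{Cov}(\mathbb G(\tau_1),\mathbb G(\tau_2))=\frac{\nu_0\sigma^2(x)}{p(x)}\,a_{\tau_1}^\top\Sigma\,a_{\tau_2}.$$

We compare variances at a common kernel and bandwidth, omitting the factor $\nu_0\sigma^2(x)/p(x)$. With $h_1=h_2=h$, the variance in FLY's Theorem 3.1 is

$$V_{\rm FLY}(\tau)=\operatorname{Var}(\epsilon_0)\Big\{1+\zeta_\tau E\bar\epsilon^3+\tfrac14\zeta_\tau^2(E\bar\epsilon^4-1)\Big\},$$

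where $\bar\epsilon$ is the standardized error and $\zeta_\tau$ is its $\tau$th quantile. The check-function variance is $\tau(1-\tau)/f^2(Q(\tau))$. Let $\Sigma_0$ and $V_0(\tau)$ be obtained by restricting (5) to functions of $e_0$ alone.

**PROPOSITION 3.1.** *Let $\{\epsilon_t\}$ be stationary and satisfy Assumption 3.2(i)–(ii).*

*(i) We have $V(\tau)\le V_0(\tau)\le\tau(1-\tau)/f^2(Q(\tau))$. If $E\epsilon_0^4<\infty$, then also $V_0(\tau)\le V_{\rm FLY}(\tau)$.*

*(ii) Suppose $F$ has a positive, locally absolutely continuous density on $\mathbf R$ with $\int(1+e^2)f'(e)^2/f(e)\,de<\infty$. Then $\Sigma_0$ is the inverse location-scale information matrix of $f$, and $\Sigma=\Sigma_0$ if and only if the errors are i.i.d. Otherwise $V(\tau)<V_0(\tau)$ for all but at most one $\tau$.*

*(iii) If $\{\epsilon_t\}$ is Gaussian and $\kappa=\operatorname{Var}(\epsilon_0\mid\epsilon_j,j\ne0)/\operatorname{Var}(\epsilon_0)$, then*

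$$\frac{V(\tau)}{V_{\rm FLY}(\tau)}=\frac{\kappa+\zeta_\tau^2\,\kappa/(1+\kappa)}{1+\zeta_\tau^2/2}.$$

**Remark 3.1.** Part (ii) says that independence is the unique least favorable dependence structure for such a marginal density. It applies to dependent but uncorrelated errors, for which linear filtering gains nothing.

**Remark 3.2.** For Gaussian AR(1) errors with coefficient $\rho$, we have $\kappa=(1-\rho^2)/(1+\rho^2)$, which gives the figures in Section 1. The factor $\kappa$ at the median is the gain from two-sided linear filtering; compare Xiao et al. (2003) and Linton and Mammen (2008). For first differences of Gaussian white noise, $\kappa=0$. The stochastic error of $\hat q_\tau(x)$ is then $o_p((nh)^{-1/2})$.

## 4. EFFICIENCY

Kernel estimators can exchange bias for variance, so an exact variance bound must hold the bias fixed. We do so by taking $q_{\tau,h}(x)$ as the target. For a given $\theta$, let

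$$\mathcal N_n(M)=\{\vartheta\in\Theta(M):\|\vartheta-\theta\|_\infty\le Mn^{-2/5}\}.$$

A superscript $\vartheta$ marks quantiles computed under $\vartheta$.

**THEOREM 4.1.** *Let Assumptions 3.1, 3.2(i)–(ii), 3.3, and 3.4 hold with $\gamma=1/5$, and fix $\tau\in\mathcal T$. Let $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Every sequence of estimators $T_n$, including those that use the laws of $\{X_t\}$ and $\{\epsilon_t\}$, satisfies*

$$\sup_M\liminf_{n\to\infty}\sup_{\vartheta\in\mathcal N_n(M)}E_\vartheta\,\ell\big(\sqrt{nh}\{T_n-q^\vartheta_{\tau,h}(x)\}\big)\ge E\,\ell(\mathbb G(\tau)).$$

Under the additional Assumption 3.2(iii), Theorem 3.1 shows that $\hat q_\tau(x)$ attains this bound. Not knowing the error process therefore costs nothing to first order.

The same quantity $V(\tau)$ determines the local minimax error for the unsmoothed quantile, up to constants that do not depend on the data distribution.

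**COROLLARY 4.1.** *Let Assumptions 3.1–3.4 hold. Suppose $V(\tau)>0$ and $|\ddot q_\tau|\le B/2$ almost everywhere for some $B>0$. Take*

$$h=\Big\{\frac{\sigma^2(x)V(\tau)}{B^2p(x)\,n}\Big\}^{1/5},\qquad\rho_n=Bh^2,$$

*and consider those $\vartheta\in\mathcal N_n(M)$ with $|\ddot q^\vartheta_\tau|\le B$. Uniformly over them,*

$$|\hat q_\tau(x)-q_\tau^\vartheta(x)|\le\rho_n\{\mu_2/2+\sqrt{\nu_0}\,|N_n|+o_p(1)\},\qquad N_n\xrightarrow{d}N(0,1).$$

*Conversely, there is a universal $c_*>0$ such that, for $M$ and then $n$ large, every estimator of $q_\tau^\vartheta(x)$ errs by at least $c_*\rho_n$ with probability at least $1/4$ at one such $\vartheta$.*

**Remark 4.1.** Theorem 4.1 is also a step in the proof of Theorem 3.1. Ergodicity gives no rate for the growing list of sample moments in (3), so it shows only that the selected variance is asymptotically at most $V(\tau)$. A smaller value is impossible because the estimator would then beat the lower bound.

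## 5. INFERENCE

Serial dependence enters the limit only through $\Sigma$, which Step 2 already estimates. Neither a block bootstrap nor a long-run variance estimate is needed. For $\alpha\in(0,1)$, let $\hat c_\alpha$ be the $1-\alpha$ quantile of $\max(|Z_1|,|Z_1+Z_2|)$ when $(Z_1,Z_2)^\top\sim N(0,\hat\Sigma)$.

**COROLLARY 5.1.** *Let Assumptions 3.1–3.4 hold with $\gamma>1/5$, and suppose $\Sigma\ne0$. Then, uniformly over $\Theta(L)$,*

$$P_\theta\Big(|\hat q_\tau(x)-q_\tau(x)|\le\hat c_\alpha\hat\sigma\Big(\sum_tw_t^2\Big)^{1/2}\ \text{ for all }\tau\in\mathcal T\Big)\to1-\alpha.$$

This band is uniform in $\tau$ and undersmoothed, as in FLY's Corollary 4.1. It remains valid for dependent errors without moments.

## 6. CONCLUSION

In a location-scale model with an exogenous mixing covariate, the attainable precision for a conditional quantile is set by the information in one error given all the others. Under Assumptions 3.1–3.4, an explicit estimator attains it without a model for the errors. We have not studied finite-sample behavior. A data-driven choice of $J$, and feedback from errors to future covariates, remain open.

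## APPENDIX

### A. Auxiliary Lemmas

Put $r_n=(nh)^{-1/2}$ and $U_t=(X_t-x)/h$, so that $n^{-2/5}\lesssim r_n\lesssim n^{-1/3}$. The constants $c,C>0$ may change between occurrences. The symbol $\tilde O(\cdot)$ denotes a bound up to a fixed power of $\log n$. Every fixed power of $J$ is $o(\log n)$.

**LEMMA A.1.** *(i) $D(\phi_1)$ and $D(\phi_2)$ are linearly independent.*

*(ii) There is a centered, square-integrable $\xi=\xi(\boldsymbol\epsilon_0)\in\mathbf R^2$ such that $\Sigma=E[\xi\xi^\top]$ satisfies (5) and*

$$E[\psi\xi]=\Sigma D(\psi)\qquad\text{for all }\psi\in\mathcal C.\tag{A.1}$$

*(iii) For each $v$, there are finite linear combinations $\psi_i$ of $\phi_1,\phi_2,\dots$ with $D(\psi_i)=v$ and $\psi_i-E\psi_i\to v^\top\xi$ in $L^2$.*

*(iv) If a square-integrable $S=S(\boldsymbol\epsilon_0)$ satisfies $D(\psi)=E[\psi S]$ on $\mathcal C$, then $\Sigma=(E[SS^\top])^{-1}$.*

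*The same statements hold if all functions are restricted to a set of coordinates containing $e_0$.*

**Proof.** The determinant in (i) is a positive multiple of the covariance of $e$ and $\omega(e)$ under the probability measure proportional to $\omega'dF$. It is positive because $\omega$ is strictly increasing.

By (i), there is $\psi^*\in\mathcal C^2$ with $D(v^\top\psi^*)=v$ for all $v$. Let $H$ be the $L^2$ closure of $\{\psi-E\psi:\psi\in\mathcal C,\ D(\psi)=0\}$. Let $\xi$ be the residual from projecting each component of $\psi^*-E\psi^*$ on $H$. If $D(\psi)=v$, then $\psi-E\psi-v^\top\xi\in H$, and this difference can be made arbitrarily small by the choice of $\psi$. Since $\xi\perp H$, part (ii) follows.

For (iii), multiply $\psi\in\mathcal C$ by $\prod_j\chi(e_j/R)$, where $\chi\in C_c^\infty$ equals one near zero and the product covers $e_0$ and the arguments of $\psi$. By bounded convergence, this changes $\psi$ in $L^2$, and changes $D(\psi)$, by $o(1)$ as $R\to\infty$. The product is a $C^1$ function of the variables $\omega(e_j)$ on a closed cube, so polynomials approximate it in $C^1$. Because $(1+|e|)\omega'(e)$ is bounded, $D$ is approximated as well. Adding small multiples of $\phi_1$ and $\phi_2$ restores the constraint exactly.

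For (iv), (A.1) and the density of $\mathcal C$ in $L^2$ give $\xi=\Sigma S$. Taking $\psi=1$ gives $ES=0$, and (iii) then gives $E[S\xi^\top]=\mathrm{Id}$. Hence $E[SS^\top]\Sigma=\mathrm{Id}$. ∎

We use the coupling lemma of Berbee (1979) in the following form. If $k$ blocks of $\{X_t\}$ are separated by at least $d$ periods, they can be coupled with independent blocks having the same individual laws, with failure probability at most $k\beta(d)$.

**LEMMA A.2.** *Let $|j|\le\log n$. Let $g_t=g_t(X_t,X_{t+j})$ and $R_t=R_t(X_t)$ be given by nonrandom real functions, with $|g_t|\le1$. Put $\nu(I)=\sum_tP(g_t\ne0,R_t\in I)$. With probability at least $1-Ce^{-c\log^2n}$, simultaneously for all intervals $I\subset\mathbf R$,*

$$\Big|\sum_t\big\{g_t\mathbf 1(R_t\in I)-E[g_t\mathbf 1(R_t\in I)]\big\}\Big|\le C(\log n)^4\big\{1+\sqrt{\nu(I)}\big\}.$$

**Proof.** Fix $I$ and split the indices into residue classes modulo $d=\lceil\log^2n\rceil$. Within each class, couple the summands with independent ones. The total failure probability is at most $n\beta(d-|j|)$. Bernstein's inequality bounds each centered class sum by $C\log^2n\{1+\sqrt{\nu(I)}\}$, except with probability $2e^{-\log^2n}$. Summing over classes proves the bound for $I$.

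Since $\nu(\mathbf R)\le n$, there are at most $n$ points whose complementary open gaps each have $\nu$-mass at most one. Apply the bound to the $O(n^2)$ intervals composed of these points and gaps. Apply it also to each gap with $|g_t|$ in place of $g_t$. Any interval differs from one of the former intervals only within two gaps, which gives uniformity. ∎

**LEMMA A.3.** *Let $k$ be bounded and vanish outside $[-1,1]$. Then*

$$\operatorname{Var}k(U_0)\le Ch,\qquad\sum_{j\ne0}|\operatorname{Cov}(k(U_0),k(U_j))|\le Ch^2\log n,\tag{A.2}$$

*where $C$ depends on $k$ only through $\|k\|_\infty$. Let $v_t$ be nonrandom vectors with $|v_t|\le\log n$ and $\|\mathbb E_nv_tv_t^\top\|\le C$. Uniformly over such arrays, the characteristic function of*

$$r_n\sum_t\{k(U_t)-Ek(U_0)\}v_t$$

*differs at each point by $o(1)$ from that of $N\big(0,\ p(x)\int k^2\cdot\mathbb E_nv_tv_t^\top\big)$.*

**Proof.** Assumption 3.1 bounds each covariance by $C\min\{h^2,\beta(|j|)\}$, which gives (A.2). Also $h^{-1}\operatorname{Var}k(U_0)\to p(x)\int k^2$. The covariance matrix of the sum is therefore the stated one up to $o(1)$.

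Alternate long blocks of length $\lfloor n^{1/5}\rfloor$ with short blocks of length $\lceil\log^2n\rceil$. By (A.2), the short blocks contribute $o(1)$ in $L^2$. The long blocks can be coupled with independent ones, and each contributes at most $Cn^{1/5}r_n\log n=o(1)$ in absolute value. Lindeberg's theorem, applied along subsequences on which the covariance converges, completes the proof. ∎

Let $\Phi_t,C_n,D_n,W_n,\Sigma_n,A_n$ be the quantities of Step 2 computed from the true errors. The first two rows of $D_n$ converge almost surely to a nonsingular matrix, by ergodicity and Lemma A.1(i).

In the next two lemmas and in the proof of Proposition B.1, we condition on an error path for which this $2\times2$ block has inverse of norm at most $C_0$ and

$$\|F_n-F\|_\infty\le C_0r_n/\log n.\tag{A.3}$$

Such paths have probability arbitrarily close to one for $C_0$ and $n$ large. Omitting $2J$ observations changes $F_n$ by $O(J/n)$, which we absorb in (A.3). We write $E_X$ for the conditional expectation. All bounds then hold with conditional probability tending to one, uniformly over these paths and over $\Theta(L)$.

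Define $\delta(z)=\{\tilde\theta(z)-\theta(z)\}/\sigma(z)$ and $\delta_l=\delta(z_l)$.

**LEMMA A.4.** *(i) $\max_l|\delta_l|=\tilde O(r_n)$, and $\delta(z)=\delta_l+O(n^{-1/2})$ for $z\in I_l$.*

*(ii) Uniformly over any given family of at most $n$ nonrandom arrays $(\pi_l)$ with $|\pi_l|\le Cn^{-1/2}$,*

$$\sum_l\pi_l\delta_l=O(r_n/\log n).$$

**Proof.** Fix $\tau\in\{\underline\tau,\bar\tau\}$ and $z=z_l$. Write $q=q_\tau(z)$, $u_t=(X_t-z)/b$, and $F(y|z)=F(\{y-m(z)\}/\sigma(z))$. Lemma A.2 makes the following bounds simultaneous in $l$.

The expectation of the matrix defining $\alpha$ has eigenvalues bounded away from zero, including near the boundary. Let $\bar\alpha$ be obtained by using this expectation instead. Then $\alpha-\bar\alpha=\tilde O(r_n)$. Moreover,

$$\sum_tw_t(z;b)\mathbf 1(Y_t\le y)-\tau=\alpha^\top M(y),\qquad M(y)=b^{-1}\mathbb E_n\big[K(u_t)a(u_t)\{\mathbf 1(Y_t\le y)-\tau\}\big].$$

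Lemma A.2 gives $\sup_y|M(y)-E_XM(y)|=\tilde O(r_n)$. Stationarity of $X_t$ and (A.3) give

$$E_XM(y)=b^{-1}E\big[K(u_0)a(u_0)\{F(y|X_0)-\tau\}\big]+O(r_n/\log n).$$

The weights based on $\bar\alpha$ reproduce affine functions in expectation. By continuity of $F$, it follows that $\bar\alpha^\top E_XM(y)=F(y|z)-\tau+o(1)$ uniformly in $y$.

For $y$ in a fixed small neighborhood of $q$, the map $z'\mapsto F(y|z')$ has a Lipschitz derivative near $z$. There the $o(1)$ improves to $O(b^2+r_n/\log n)=O(r_n/\log n)$. Positivity of $f$ now yields $\tilde q_\tau(z)-q=\tilde O(r_n)$.

Next let $|y-q|=\tilde O(r_n)$. Then $M(y)=\tilde O(b+r_n)$, so $(\alpha-\bar\alpha)^\top M(y)=\tilde O(r_nb+r_n^2)$. By (A.3), the interval between $q$ and $y$ has $\nu$-mass $\tilde O(nbr_n)$ in Lemma A.2. Hence $M-E_XM$ changes by $\tilde O(r_n^{3/2})$ between $q$ and $y$. With $N_l=\bar\alpha^\top\{M(q)-E_XM(q)\}$, we obtain

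$$\alpha^\top M(y)=f(Q(\tau))\frac{y-q}{\sigma(z)}+N_l+O(r_n/\log n).$$

The first crossing of zero therefore satisfies

$$\frac{\tilde q_\tau(z_l)-q_\tau(z_l)}{\sigma(z_l)}=-\frac{N_l}{f(Q(\tau))}+O(r_n/\log n).$$

This proves (i), since $\theta$ is Lipschitz and $\tilde\theta$ is constant on cells.

Each $X_t$ is within $b$ of $O(b\sqrt n)$ midpoints. Thus $\sum_l\pi_lN_l$ is an average of centered, uniformly bounded functions of $X_t$. It is $\tilde O(n^{-1/2})$ by Lemma A.2, which proves (ii). ∎

**LEMMA A.5.** $\sup_{\tau\in\mathcal T}|\hat Q(\tau)-Q(\tau)|=O(r_n/\log n)$.

**Proof.** Let $e$ range over a small closed neighborhood of $[0,1]$. The event $\hat\epsilon_t\le e$ is the event $\epsilon_t\le e+a(e)^\top\delta(X_t)$. If $X_t\in I_l$, this threshold lies between $e_l^-$ and $e_l^+$, where $e_l^\pm=e+a(e)^\top\delta_l\pm Cn^{-1/2}$.

Apply Lemma A.2 with $g_t=\mathbf 1(X_t\in I_l)$ and $R_t=\epsilon_t$, which is constant under our conditioning. The interval between $e$ and $e_l^\pm$ has $\nu$-mass $\tilde O(n^{1/2}r_n)$. Put $\pi_l=P(X_0\in I_l)$. Summing over cells, we find that $\mathbb E_n\mathbf 1(\hat\epsilon_t\le e)$ lies between the two quantities

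$$F_n(e)+\sum_l\pi_l\{F_n(e_l^\pm)-F_n(e)\}+\tilde O(n^{-1/4}r_n^{1/2}).$$

The last term is $\tilde O(n^{-1/20}r_n)$. By (A.3) and Taylor's formula, both quantities equal

$$F(e)+f(e)a(e)^\top\sum_l\pi_l\delta_l+O(r_n/\log n).$$

Lemma A.4(ii) reduces this to $F(e)+O(r_n/\log n)$. Inverting proves the claim. ∎

### B. Proofs of Main Results

We first expand the estimator and then the likelihood ratio. Put

$$v_t=A_n(\Phi_t-\mathbb E_n\Phi_t),\qquad\Omega_n=\mathbb E_nv_tv_t^\top,\qquad Z_n=\frac{r_n}{\sqrt{\nu_0p(x)}}\sum_tK(U_t)v_t,$$

with $v_t=0$ if $A_n$ is undefined. The vectors $v_t$ depend only on the errors and sum to zero. By (3),

$$\Omega_n\le\Sigma_n,\qquad v^\top\Sigma_nv=\min\{\lambda^\top(C_n+J^{-1}\mathrm{Id})\lambda:\ D_n^\top\lambda=v\}.\tag{B.1}$$

**PROPOSITION B.1.** *Under Assumptions 3.1–3.4, the first display of Theorem 3.1 holds with this $Z_n$, and $\hat\Sigma-\Sigma_n=o_p(1)$ uniformly over $\Theta(L)$. For every $v\in\mathbf R^2$,*

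$$E_X\exp(\mathrm iv^\top Z_n)-\exp(-v^\top\Omega_nv/2)\xrightarrow{p}0.\tag{B.2}$$

**Proof.** Restricting $\lambda$ in (B.1) to its first two coordinates shows that $\|\Sigma_n\|\le C$. Hence $\|A_n\|+\max_t|v_t|=O(J^C)$, and Lemma A.3 gives (B.2).

We have $\hat\epsilon_t=(\epsilon_t-d_1)/(1+d_2)$ with $(d_1,d_2)^\top=\delta(X_t)$. Evaluate $\omega$ and $\omega'a$ at $(e-d_1)/(1+d_2)$. Their first two derivatives in $(d_1,d_2)$ are bounded near zero, uniformly in $e\in\mathbf R$. Lemma A.4(i) therefore gives

$$\hat\Phi_t=\Phi_t-\sum_{|j|\le J}\Gamma_{tj}\delta(X_{t+j})+\tilde O(r_n^2),\qquad\Gamma_{tj}=\partial_j\Phi(\boldsymbol\epsilon_t)a(\epsilon_{t+j})^\top=O(J^C).\tag{B.3}$$

It also shows that $\hat D-D_n$ and $\hat C-C_n$ are $\tilde O(r_n)$. Since $\|W_n\|\le J$ and $\|\Sigma_n\|\le C$, the same bound holds for $\hat\Sigma-\Sigma_n$ and $\hat A-A_n$.

We now average the terms of (B.3). The vector $\alpha$ in the weights $w_t$ converges to $(1/p(x),0)^\top$, and $\sum_t|w_t|=O(1)$. Replacing $\delta$ by $\delta_l$ on each cell costs $\tilde O(n^{-1/2})$.

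*Leads and lags.* For $j\ne0$ and $i\in\{0,1\}$, Lemma A.2 and Assumption 3.1(iv) give

$$h^{-1}\mathbb E_n\big[K(U_t)U_t^i\Gamma_{tj}\mathbf 1(X_{t+j}\in I_l)\big]=\pi_l\,\mathbb E_n\Gamma_{tj}+\tilde O(n^{-1/4}r_n),$$

where $\pi_l=h^{-1}E[K(U_0)U_0^i\mathbf 1(X_j\in I_l)]=O(n^{-1/2})$. The errors sum over $l$ to $\tilde O(n^{-1/12})$. Multiplying by $\delta_l$, summing, and using both parts of Lemma A.4 yields

$$\sum_tw_t\Gamma_{tj}\delta(X_{t+j})=O(J^Cr_n/\log n).$$

*The global average.* For every $|j|\le J$,

$$\mathbb E_n[\Gamma_{tj}\mathbf 1(X_{t+j}\in I_l)]=P(X_0\in I_l)\,\mathbb E_n\Gamma_{tj}+\tilde O(n^{-3/4}).$$

The same argument gives $\mathbb E_n[\Gamma_{tj}\delta(X_{t+j})]=O(J^Cr_n/\log n)$.

*The current error.* Because $\mathbb E_n\Gamma_{t0}=D_n$, the quantity $h^{-1}\mathbb E_n[K(U_t)U_t^i(\Gamma_{t0}-D_n)\mathbf 1(X_t\in I_l)]$ has conditional mean zero. It is $\tilde O(n^{-3/4}/h)$, and it vanishes except for $O(h\sqrt n)$ cells. Hence

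$$\sum_tw_t(\Gamma_{t0}-D_n)\delta(X_t)=\tilde O(n^{-1/4}r_n).$$

Combining the three bounds gives

$$\sum_tw_t(\hat\Phi_t-\mathbb E_n\hat\Phi_t)=\sum_tw_t(\Phi_t-\mathbb E_n\Phi_t)-D_n\sum_tw_t\delta(X_t)+O(J^Cr_n/\log n).$$

The right side is $\tilde O(r_n)$ by Lemmas A.2 and A.4. We may therefore replace $\tilde\sigma(x)\hat A$ in (4) by $\sigma(x)A_n$, at a cost of $\tilde O(r_n^2)$. Now $A_nD_n=\mathrm{Id}$, and $\sigma(x)\delta(X_t)=(\tilde\theta-\theta)(X_t)+\tilde O(hr_n)$ whenever $w_t\ne0$. The pilot error cancels, leaving

$$\hat\theta=\sum_tw_t\theta(X_t)+\sigma(x)\sum_tw_tv_t+o(r_n).$$

Write $\theta(x+hu)=\theta(x)+hu\dot\theta(x)+h^2R(u)$, where $R$ is bounded on $[-1,1]$ uniformly over $\Theta(L)$. The weights reproduce the affine part, and $\sum_tw_tR(U_t)-\int KR=o(1)$ by Lemma A.2. So the first term equals $\int K(u)\theta(x+hu)du+o(r_n)$.

Lemma A.3, applied with $k(u)=K(u)$ and $k(u)=uK(u)$, shows that the second term is $r_n\{\sigma(x)\sqrt{\nu_0/p(x)}Z_n+o_p(1)\}$. Finally, $\hat\sigma>0$ with probability tending to one, and Lemma A.5 allows us to replace $\hat Q$ by $Q$. ∎

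For the lower bound, fix $\tau$ with $V=V(\tau)>0$. Put

$$d=\Sigma a_\tau,\qquad S_t=a_\tau^\top\xi(\boldsymbol\epsilon_t).$$

Then $ES_t^2=a_\tau^\top d=V$. By (A.1) and stationarity, for $G\in C_c^\infty(\mathbf R^n)$ and $1\le t\le n$,

$$E\big[a(\epsilon_t)^\top d\ \partial_tG(\epsilon_1,\dots,\epsilon_n)\big]=E\big[G(\epsilon_1,\dots,\epsilon_n)S_t\big].\tag{B.4}$$

Let $\Lambda_s$ be the group of increasing affine maps determined by $\Lambda_0(e)=e$ and $\partial_s\Lambda_s(e)=a(\Lambda_s(e))^\top d$. For a nonzero $k\in C_c^\infty(-1,1)$, set

$$g(z)=r_n\{k((z-x)/h)-Ek(U_0)\},\qquad g_t=g(X_t),\qquad\mathcal I=p(x)V\int k^2.$$

Let $P_{n,s}$ be the law of the sample when $\epsilon_t$ in (1) is replaced by $\epsilon^s_t=\Lambda_{sg_t}(\epsilon_t)$. This is model (1) with the same error process and a new parameter $\vartheta_{n,s}$, whose quantile curve is

$$q_\tau^{\vartheta_{n,s}}(z)=m(z)+\sigma(z)\Lambda_{sg(z)}(Q(\tau))=q_\tau(z)+s\sigma(z)Vg(z)+O(r_n^2).\tag{B.5}$$

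**PROPOSITION B.2.** *Under the assumptions of Theorem 4.1, there are statistics $\tilde\Delta_n$ such that, under $P_{n,0}$ and for every $s\in\mathbf R$,*

$$\tilde\Delta_n\xrightarrow{d}N(0,\mathcal I),\qquad\log\frac{dP_{n,s}}{dP_{n,0}}=s\tilde\Delta_n-\tfrac12s^2\mathcal I+o_p(1).$$

*The derivative refers to the absolutely continuous part of $P_{n,s}$.*

**Proof.** Let $\Delta_n=\sum_{t=1}^ng_tS_t$. The $g_t$ are centered, so (A.2) and the Cauchy–Schwarz inequality give

$$E\Big(\sum_{t=1}^ng_tR_t\Big)^2\le ER_0^2\sum_{t,t'}|Eg_tg_{t'}|\le C\,ER_0^2\tag{B.6}$$

for every stationary square-integrable sequence $\{R_t\}$ independent of the covariates.

Take $\psi$ from the sequence in Lemma A.1(iii) with $v=a_\tau$, and center it. For large $n$ it involves at most $J$ leads and lags. Define

$$\Delta_n^\psi(e)=\sum_tg_t\,\psi\big((e_{t+j})_j\big),\qquad e\in\mathbf R^n.$$

By (B.6), $\|\Delta_n^\psi(\epsilon)-\Delta_n\|_2\le C\|\psi-S_0\|_2+o(1)$. Lemma A.3, applied conditionally on the errors, and the ergodic theorem give $\Delta_n^\psi(\epsilon)\xrightarrow{d}N(0,p(x)E\psi^2\int k^2)$. Letting $\psi\to S_0$ shows that $\Delta_n\xrightarrow{d}N(0,\mathcal I)$.

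The first two derivatives of $\omega(\Lambda_s(e))$ in $s$ are bounded uniformly in $e$. Thus, uniformly for bounded $s$,

$$\Delta_n^\psi(\epsilon^s)=\Delta_n^\psi(\epsilon)+s\sum_j\sum_tg_tg_{t+j}\,\partial_j\psi(\boldsymbol\epsilon_t)a(\epsilon_{t+j})^\top d+O\Big(r_n^2\sum_t|g_t|\Big).$$

The remainder is $O(r_n)$ in $L^1$. Each of the finitely many terms with $j\ne0$ is $O(h)$ in $L^1$, by Assumption 3.1(iv).

For $j=0$, replacing $g_t^2$ by $Eg_0^2$ costs $O(r_n)$ in $L^2$, by (A.2). Also $nEg_0^2\to p(x)\int k^2$ and $D(\psi)^\top d=V$. The ergodic theorem therefore shows that this term tends to $s\mathcal I$ in $L^1$.

Let $\psi=\psi_n$ approach $S_0$ slowly enough, and write $\tilde\Delta_n=\Delta_n^{\psi_n}$. Then, for every $s_0$,

$$\sup_{|s|\le s_0}E\big|\tilde\Delta_n(\epsilon^s)-\Delta_n-s\mathcal I\big|\to0.\tag{B.7}$$

We regard $\tilde\Delta_n$ as a statistic by evaluating it at $e_t=\{Y_t-m(X_t)\}/\sigma(X_t)$. Taking $s=0$ in (B.7) gives its limit law.

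It remains to identify the likelihood ratio. Fix $\chi\in C_c^\infty(\mathbf R)$ and define

$$H_s=\chi(\tilde\Delta_n)\exp\big(-s\tilde\Delta_n+\tfrac12s^2\mathcal I\big).$$

This function is bounded uniformly in $n$ and $|s|\le s_0$. Condition on the covariates, take $\varphi\in C_c^\infty(\mathbf R^n)$ with $|\varphi|\le1$, and put $G_s(\epsilon)=(\varphi H_s)(\epsilon^s)$. Then $G_s\in C_c^\infty(\mathbf R^n)$, and the group property of $\Lambda$ gives

$$\partial_sG_s(\epsilon)=\sum_{t=1}^ng_t\,a(\epsilon_t)^\top d\ \partial_tG_s(\epsilon)+G_s(\epsilon)\{s\mathcal I-\tilde\Delta_n(\epsilon^s)\}.$$

By (B.4),

$$\frac{\partial}{\partial s}E[G_s(\epsilon)\mid X]=E\big[G_s(\epsilon)\{\Delta_n+s\mathcal I-\tilde\Delta_n(\epsilon^s)\}\mid X\big].$$

Integrate from $0$ to $s$, take the supremum over $\varphi$, and then average over $X$. By (B.7), the signed measure $H_sdP_{n,s}-H_0dP_{n,0}$ tends to zero in total variation. The exponential is bounded above and below on the support of $\chi$, so

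$$E_{n,0}\Big[|\chi(\tilde\Delta_n)|\,\Big|\frac{dP_{n,s}}{dP_{n,0}}-\exp\big(s\tilde\Delta_n-\tfrac12s^2\mathcal I\big)\Big|\Big]\to0.$$

Since $\chi$ is arbitrary and $\tilde\Delta_n$ is tight, the expansion follows. ∎

**Proof of Theorem 4.1:** The claim is trivial if $V(\tau)=0$. Otherwise we use the local asymptotic minimax theorem (Hájek, 1972; van der Vaart and Wellner, 1996, Theorem 3.11.5), in the following form. Suppose the expansion of Proposition B.2 holds, and the normalized target under $P_{n,s}$ differs from that under $P_{n,0}$ by $s\upsilon+o(1)$. Then the supremum, over finite sets of values of $s$, of the lower limit of the maximal risk is at least $E\ell(N(0,\upsilon^2/\mathcal I))$.

When $\gamma=1/5$, we have $g=O(n^{-2/5})$, $\dot g=O(h)$, and $\ddot g=O(1)$. Any finite set of the $\vartheta_{n,s}$ therefore lies in $\mathcal N_n(M)$ for some $M$ and all large $n$. By (B.5), $\upsilon=\sigma(x)V\int Kk$, and so

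$$\frac{\upsilon^2}{\mathcal I}=\frac{\sigma^2(x)V}{p(x)}\cdot\frac{(\int Kk)^2}{\int k^2}.$$

As $k\to K$ in $L^2$, this tends to $\operatorname{Var}\mathbb G(\tau)$. ∎

**Proof of Theorem 3.1:** By Proposition B.1, it suffices to show that $\Omega_n$ and $\Sigma_n$ converge to $\Sigma$ in probability. Neither depends on $h$, so we may take $\gamma=1/5$.

Fix $v$ and $\eta>0$. Lemma A.1(iii) provides a finitely supported $\lambda$ such that $\psi=\sum_i\lambda_i\phi_i$ has $D(\psi)=v$ and variance at most $v^\top\Sigma v+\eta$. By ergodicity, $D_n^\top\lambda\to v$ almost surely. Changing the first two coordinates of $\lambda$ by $o(1)$ makes it feasible in (B.1). Since $J\to\infty$ and $\eta$ is arbitrary,

$$\limsup_nv^\top\Omega_nv\le\limsup_nv^\top\Sigma_nv\le v^\top\Sigma v\qquad\text{almost surely}.\tag{B.8}$$

Take $\ell(y)=\min(y^2,1)$ and define $\mathcal R(w)=E\ell\big(N(0,\nu_0\sigma^2(x)w/p(x))\big)$. This function is bounded, continuous, and strictly increasing. Proposition B.1 shows that, uniformly over $\mathcal N_n(M)$, the risk of $\hat q_\tau(x)$ in Theorem 4.1 equals $E\mathcal R(a_\tau^\top\Omega_na_\tau)+o(1)$. The leading term does not depend on $M$, so Theorem 4.1 implies

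$$\liminf_nE\mathcal R(a_\tau^\top\Omega_na_\tau)\ge\mathcal R(V(\tau)).$$

By (B.8), the positive part of $\mathcal R(a_\tau^\top\Omega_na_\tau)-\mathcal R(V(\tau))$ tends to zero in mean. The last display forces the negative part to do so as well. Hence $a_\tau^\top\Omega_na_\tau\xrightarrow{p}V(\tau)$, and (B.1) and (B.8) give the same limit for $a_\tau^\top\Sigma_na_\tau$.

Three distinct values of $\tau$ determine a symmetric $2\times2$ matrix through these quadratic forms, so both matrices converge to $\Sigma$. The final assertion of the theorem follows from $q_{\tau,h}(x)=q_\tau(x)+\frac12h^2\mu_2\ddot q_\tau(x)+o(h^2)$, which holds uniformly in $\tau$. ∎

**Proof of Proposition 3.1:** (i) The inequality $V\le V_0$ is immediate. Smooth increasing approximations $\psi$ to $\mathbf 1(e>Q(\tau))/f(Q(\tau))$ have $D(\psi)\to a_\tau$ and variance tending to $\tau(1-\tau)/f^2(Q(\tau))$. This gives the second inequality.

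For the third, let $\mu=E\epsilon_0$ and

$$\psi(e)=e-\mu+\tfrac12\{Q(\tau)-\mu\}\Big\{\frac{(e-\mu)^2}{\operatorname{Var}\epsilon_0}-1\Big\}.$$

Direct calculation gives $D(\psi)=a_\tau$ and $\operatorname{Var}\psi=V_{\rm FLY}(\tau)$. Under four moments, both quantities are limits of those for the truncations $\psi(e)\chi(e/R)\in\mathcal C$.

(ii) Let $S^0=(-f'/f,\ -1-ef'/f)^\top$, evaluated at $e=\epsilon_0$. Integration by parts and Lemma A.1(iv) give $\Sigma_0^{-1}=E[S^0S^{0\top}]$. If the errors are i.i.d., replacing $\psi$ by $E[\psi\mid\epsilon_0]$ preserves $D(\psi)$ and does not increase the variance. Thus $\Sigma=\Sigma_0$.

Conversely, suppose $\Sigma=\Sigma_0$. By (A.1), $S=\Sigma^{-1}\xi$ satisfies $D(\psi)=E[\psi S]$ on $\mathcal C$, so $E[S\mid\epsilon_0]=S^0$. Since $S$ and $S^0$ have the same second moments, $S=S^0$.

Let $H\in\mathcal C$ not depend on $e_0$, and put $\bar H(e)=E[H\mid\epsilon_0=e]$. For $\psi\in C_c^1(\mathbf R)$, the first coordinate of $D(\psi H)=E[\psi HS^0]$ reads $\int(\psi f)'\bar H=0$. By approximation, this extends to compactly supported absolutely continuous $\psi$. Taking $\psi=\chi/f$ gives $\int\chi'\bar H=0$ for every $\chi\in C_c^\infty$, so $\bar H$ is constant almost everywhere.

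Thus $\epsilon_0$ is independent of all the other errors, and stationarity makes the sequence i.i.d. Finally, a nonzero positive semidefinite matrix $\Sigma_0-\Sigma$ annihilates $a_\tau$ for at most one $\tau$.

(iii) An increasing affine transformation of the errors multiplies (2) by the square of its slope, so we may take them to be standard normal. Let $\eta_i$ be the residual from regressing $\epsilon_0$ on $\{\epsilon_j:0<|j|\le i\}$, and let $\kappa_i$ be its variance. An ergodic Gaussian process has an atomless spectral measure, so $\kappa_i>0$.

For these coordinates the score is $S=(\eta_i/\kappa_i,\ \epsilon_0\eta_i/\kappa_i-1)^\top$. Independence of $\eta_i$ and $\epsilon_0-\eta_i$ gives $E[SS^\top]=\operatorname{diag}(1/\kappa_i,\ 1+1/\kappa_i)$. By Lemma A.1(iv), the restricted infimum in (2) is $\kappa_i+\zeta_\tau^2\kappa_i/(1+\kappa_i)$. Let $i\to\infty$, so that $\kappa_i\downarrow\kappa$, and note that $V_{\rm FLY}(\tau)=1+\zeta_\tau^2/2$. ∎

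**Proof of Corollary 4.1:** The chosen bandwidth gives $\rho_n=r_n\sigma(x)\sqrt{V/p(x)}$. The upper bound follows from Theorem 3.1 and $|q^\vartheta_{\tau,h}(x)-q^\vartheta_\tau(x)|\le\mu_2Bh^2/2$.

For the lower bound, fix $k\in C_c^\infty(-1,1)$ with $k(0)>0$, $\int k^2\le1$, and $|k''|\le1/4$. Take $s=\{p(x)V\}^{-1/2}$. By (B.5), the quantile at $x$ moves by $\rho_n\{k(0)+o(1)\}$. Differentiating the exact expression in (B.5) twice shows that $\ddot q_\tau$ changes by at most $B/4+o(1)$. Hence $\vartheta_{n,s}$ belongs to the stated class.

Since $s^2\mathcal I\le1$, Proposition B.2 shows that the two error probabilities of any test of $P_{n,0}$ against $P_{n,s}$ sum to at least $2P(N(0,1)>1/2)+o(1)$. This exceeds $1/2$ for large $n$. The claim follows with $c_*=k(0)/3$. ∎

**Proof of Corollary 5.1:** For $\gamma>1/5$, the bias is $O(h^2)=o(r_n)$ uniformly over $\Theta(L)$. Also $nh\sum_tw_t^2\xrightarrow{p}\nu_0/p(x)$ and $\hat\sigma/\sigma(x)\xrightarrow{p}1$. Because $Q(\mathcal T)=[0,1]$,

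$$\sup_{\tau\in\mathcal T}|a_\tau^\top Z|=\max(|Z_1|,|Z_1+Z_2|).$$

For $Z\sim N(0,\Sigma)$ with $\Sigma\ne0$, this variable has a continuous distribution function that is strictly increasing on $(0,\infty)$. Theorem 3.1 and Slutsky's lemma complete the proof. ∎
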